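# Lower bounds for robust boosting with the truncated exponential loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Difference of convex boosting minimizes a truncated loss through a sequence of convex surrogates. We show that, for the truncated exponential loss, the standard surrogate imposes a severe speed limit. If the algorithm starts at zero and no outer iteration increases its surrogate, then the untruncated exponential loss after $K$ outer iterations is at most $K+1$, whatever the base learner, step-size and number of inner iterations. We apply this bound to the algorithm's original benchmark, a linear rule on a disk with randomly flipped labels, under conditions linking the truncation level to the noise rate. The population excess loss of additive models is at least of order $1/\log K$, and this order is attained. For linear models in the two signal predictors, fitted to $n$ observations with exact inner minimization, we prove a central limit theorem with rate $(n\log K)^{-1/2}$ whenever $K\to\infty$ and $\log K=o(n)$. A single least squares step per outer iteration instead gives $n^{-1/2}K^{-1/6}$ for $K\to\infty$, $K=o(n^3)$, and near-minimizers of the loss attain $1/n$. Finally, for every negative truncation location we construct binary data with one mislabelled observation on which the exact algorithm approaches the global infimum, but needs $2^{2^{\Theta(n)}}$ outer iterations to classify the clean observations correctly.

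**MSC 2020 subject classifications:** Primary 62H30, 62F35; secondary 68Q32, 90C26.

**Keywords and phrases:** Boosting, truncated loss, difference of convex, MM algorithm, lower bound, label noise.

## 1. Introduction

Boosting with a convex loss can be misled by a small proportion of wrong labels [7]. A natural response is to cap the loss, so that a badly misclassified observation pays a fixed price. Wang [12] turned this idea into the difference of convex boosting algorithm (DCBA). Each of its $K$ outer iterations replaces the capped loss by a convex majorizer, and $M$ inner boosting steps then reduce that majorizer. The version for the truncated exponential loss, TAdaBoost, was the most accurate method in the healthcare application of [12].

Wang proved that, under an edge condition, the smallest surrogate gradient is $O((MK)^{-1/2})$. For TAdaBoost this requires restricting the scores to an interval $[-\tau,\tau]$, and the resulting iteration count contains the factor $e^\tau$. The convergence speed of the DCBA is listed as a topic for further study in [12, Section 8]. One might expect the factor $e^\tau$ to be an artifact. The exponential loss has unbounded curvature, yet AdaBoost comes within $\varepsilon$ of any combination with $\ell_1$ norm $B$ after a number of rounds polynomial in $B$ and $1/\varepsilon$ [8].

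In this paper we show that no such improvement is possible for TAdaBoost. The exponential cost appears already in the first simulation model of [12], on runs whose loss converges to the global infimum. The reason is that the surrogate holds each outlier near its current margin, with a stiffness exponential in the size of that margin. The effect also determines the statistical accuracy. With exact inner minimization, polynomially many outer iterations improve on the $n^{-1/2}$ rate by only a factor $\sqrt{\log n}$. With one inner step, polynomially many outer iterations come arbitrarily close to the rate $1/n$.

Several slow convergence results are related to ours. For the difference of convex algorithm with a smooth component, the worst-case gradient rate is $K^{-1/2}$ [1, 4]. Without such smoothness, we find the rate $(\log K)^{-2}$ on a standard statistical model. Mukherjee et al. [8] constructed data on which AdaBoost needs exponentially many rounds. Our example uses their idea of geometrically growing weights, but its bound is doubly exponential even though each convex subproblem is solved for free. The logarithmic rates of Soudry et al. [10] concern the direction of gradient descent on separable data, where the loss itself decays polynomially.

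In statistics, one reweighting step does not improve the rate of an initial regression estimator [5], and EM can need polynomially many iterations in singular models [2]. We are not aware of an earlier limit law for a majorization-minimization (MM) estimator that shows a need for $\exp(n^{\Omega(1)})$ iterations in a fixed two-parameter model. Our proofs use the Bregman interpretation of the difference of convex algorithm [3] and the empirical process method of Kim and Pollard [6].

Section 2 describes the surrogate and gives the speed limit. Section 3 treats the disk model, first for the population and then for samples. Section 4 gives the doubly exponential example, and Section 5 discusses the scope of the results. All proofs are collected in the Appendix.

## 2. The truncated exponential loss and its surrogate

Let $P$ be a distribution of $(x,y)$ with $y\in\{-1,1\}$. It may be an empirical distribution, and we also write $P$ for expectation. Fix a truncation location $s\le0$, and put
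$$c=e^{-s},\qquad \psi(u)=\min(e^{-u},c),\qquad L(f)=P\,\psi(yf(x)).$$
The surrogate of TAdaBoost [12, equation (4) and Table 3] is $H_k(f)=P\,h\big(yf(x),yf^{(k-1)}(x)\big)$, where
$$h(u,u')=\begin{cases}e^{-u},&u'\ge s,\\ c+e^{-u}-e^{-u'}+e^{-u'}(u-u'),&u'<s.\end{cases}\tag{1}$$
In the second case, $h(\cdot,u')$ has its minimum at $u'$ and curvature $e^{-u'}$ there, although $\psi$ is flat near $u'$.

We call a sequence of scores *descending* if
$$f^{(0)}=0,\qquad H_k(f^{(k)})\le H_k(f^{(k-1)})\quad\text{for all }k\ge1.\tag{2}$$
This is the MM requirement [12, equation (6)] on which the convergence theory of the DCBA rests. It allows any base learner, any number of inner steps and any step-sizes, provided that the inner loop does not increase the surrogate.

**Theorem 1.** *For every $P$ and $s\le0$, every descending sequence satisfies*
$$P\exp\big(-yf^{(K)}(x)\big)\le K+1.$$

The bound does not depend on $s$. On a sample of size $n$, it says that no margin can fall below $-\log(n(K+1))$. Moving one outlier to margin $-R$ therefore takes at least $e^R/n-1$ outer iterations.

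We pay special attention to the two extreme choices of $M$, both started at zero.

* The *exact DCBA* takes $f^{(k)}$ to minimize $H_k$ over the span of the base learner. This corresponds to running the inner loop to convergence, and it is descending.
* The *one-step DCBA* has $M=1$ and a constant step-size $\nu\in(0,1]$. This is Algorithm 6 of [12]. It need not be descending.

## 3. Convergence analysis under random label noise

We use Example 1 of [12, Section 6], with independent label flips. The signal predictors $(x_1,x_2)$ are uniform on the unit disk, and $x_3,\dots,x_{20}$ are independent uniform variables on $[-1,1]$. The clean label is $y^\circ=\operatorname{sign}(x_1-x_2)$. The observed label is $-y^\circ$ with probability $v\in(0,1/2)$ and $y^\circ$ otherwise. Put
$$\beta=1-2v,\qquad \kappa=\frac4\pi\big\{1-v-v(c\log c-c+1)\big\}.$$

**Condition 1.** $vc^2<4(1-v)$.

**Condition 2.** $vc^2\le1-v$.

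The contaminated simulations in [12] use $v\in\{0.05,0.1,0.2\}$ and $c\in\{1,2,3\}$. All nine pairs satisfy Condition 1, and all except $(0.2,3)$ satisfy Condition 2. Condition 2 implies $\kappa>0$.

### 3.1. Population loss

A score is *additive* if it is a sum of measurable functions of single predictors. Componentwise least squares, componentwise smoothing splines and stumps all produce additive scores.

**Theorem 2.** *Let $P$ be the distribution above and assume Condition 1. The infimum of $L$ is $vc$, both over linear scores and over all measurable scores.*

*(i) There is $C>0$, depending only on $v$ and $s$, such that every descending sequence of additive scores satisfies*
$$L(f^{(K)})-vc\ge\frac{C}{\log(K+1)}\qquad\text{for all }K\ge1.$$

*(ii) Under Condition 2, the exact DCBA with linear scores satisfies, as $K\to\infty$,*
$$L(f^{(K)})-vc\sim\frac{\kappa}{\log K},\qquad \min_{k\le K}\|\nabla L(f^{(k)})\|\sim\frac{\kappa}{(\log K)^2},$$
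*where the gradient is taken with respect to the coefficients.*

*(iii) Assume Condition 2 and $s<0$, and replace the second line of (1) by the constant $c$. Then exact minimization over linear scores gives $L(f^{(K)})-vc=O(r^{-K})$ for some $r>1$.*

By part (i), an excess loss of $\varepsilon$ costs $e^{\Omega(1/\varepsilon)}$ outer iterations, however large $M$ is. Part (ii) shows that this order is sharp. It also shows that the surrogate gradient bound of [12] cannot be extended to any polynomial rate for the gradient of $L$ with unrestricted scores.

The surrogate in part (iii) is another convex majorizer of the same loss, of the reweighting type used in [13]. The slow rate is therefore caused by the decomposition (1).

### 3.2. Classification accuracy

Now take $n$ independent observations, with empirical distribution $P_n$ and empirical loss $L_n$. In this subsection we use only the two signal predictors, and scores are linear without an intercept. The one-step DCBA fits both predictors jointly by least squares, as allowed in [12, Section 5.1.1].

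Let $\theta(f)\in(-\pi,\pi]$ be the signed angle between the coefficient vector of $f\neq0$ and the Bayes direction $(1,-1)$. The misclassification probability of $f$ is
$$v+\beta|\theta(f)|/\pi.$$
The first part of the next proposition, proved by a standard argument, records what minimizing the loss would achieve.

**Proposition 1.** *Assume Condition 1.*

*(i) If $L_n(\hat f)\le\inf L_n+1/n$, then $\theta(\hat f)=O_p(1/n)$.*

*(ii) There is $C>0$ such that, if $K=K_n\to\infty$ and $\log K=o(n)$, then with probability tending to one every descending sequence satisfies $L_n(f^{(K)})-\inf L_n\ge C/\log K$.*

Our main statistical result gives the limit law of the iterates themselves.

**Theorem 3.** *Assume Condition 2. Let $K=K_n$ be deterministic, and put*
$$T=\begin{cases}\log K&\text{for the exact DCBA},\\ (12\nu\kappa K)^{1/3}&\text{for the one-step DCBA}.\end{cases}$$
*If $T\to\infty$ and $T/n\to0$, then*
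$$\sqrt{nT}\;\theta(f^{(K)})\ \xrightarrow{d}\ N(0,\sigma^2),\qquad
\sigma^2=\begin{cases}\dfrac{3\pi(\beta+vc^2)}{8\beta^2},&s<0,\\[2mm] \dfrac{3\pi(1-v)}{2\beta^2},&s=0.\end{cases}$$

The normalization is that of a smoothed threshold estimator with bandwidth $1/T$ [9]. Here the number of iterations sets the bandwidth. Table 1 shows the cost of an excess error of order $n^{-\alpha}$. Solving the inner problems exactly turns a polynomial iteration count into one exponential in a power of $n$. By Theorem 1, the one-step DCBA can be this fast only because it violates (2).

TABLE 1. *Consequences of Theorem 3, for $1/2<\alpha<1$.*

| Algorithm | Order of excess error | Range, with $K\to\infty$ | Iterations giving order $n^{-\alpha}$ |
|---|---|---|---|
| Exact DCBA | $(n\log K)^{-1/2}$ | $K=e^{o(n)}$ | $\exp(\Theta(n^{2\alpha-1}))$ |
| One-step DCBA | $n^{-1/2}K^{-1/6}$ | $K=o(n^3)$ | $\Theta(n^{6\alpha-3})$ |

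## 4. A doubly exponential example

With predictors in $\{-1,1\}$, stumps span the affine functions. So does componentwise least squares with an intercept. For these base learners a single wrong label can cause a much longer delay.

**Theorem 4.** *Fix $s<0$ and $\varepsilon\in(0,1)$. For infinitely many $n$ there is a sample of size $n$, with fewer than $n$ predictors taking values in $\{-1,1\}$, that becomes linearly separable when one label is corrected. Over affine scores, $\inf L_n=c/n$, and the following hold.*

*(i) Every descending sequence has $L_n(f^{(K)})\ge\inf L_n+1/(2n)$ for all $K\le2^{2^{\varepsilon n/6}}$.*

*(ii) The exact DCBA has training error at least $1-\varepsilon$ for $1\le K\le2^{2^{\varepsilon n/6}}$. For $K\ge2^{2^{\varepsilon n}}$ it classifies every clean observation correctly. Moreover, $L_n(f^{(K)})\to\inf L_n$.*

*(iii) At every iterate $K\ge1$ of the exact DCBA, the mislabelled observation is the only one with margin below $s$.*

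Thus the delay involves no search among sets of outliers and no attraction to a poor local minimum. The algorithm identifies the outlier in its first iteration, and spends the remaining time moving it.

## 5. Discussion

The exponential dependence on the range of the scores in the analysis of TAdaBoost reflects the behavior of the algorithm. In the disk model, no additive base learner and no inner solver can remove it while retaining (2). Theorem 2(iii) and Theorem 3 give two ways around it in that model: change the surrogate, or take single steps of constant size.

The results have limits. They concern the truncated exponential loss, and we make no corresponding claim for the logistic or hinge losses. They do not cover the cold start used in the experiments of [12], which need not satisfy (2). Runs with a constant step-size and $M\ge2$ are covered only as long as they satisfy (2). The theorems of [12] assume a restricted range and an edge, and are not contradicted. Extending Theorem 3 to more predictors and to data-dependent $K$ remains open.

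## Appendix A: Proofs

Throughout, $C$ and $c_0$ denote positive constants that may depend on $v$, $s$ and $\nu$, and may change from line to line.

**Proof of Theorem 1:** Put $V(u)=\max(e^{-u/2},\sqrt c)$. We claim that
$$h(u,u')-\psi(u)\ge\big(V(u)-V(u')\big)^2.\tag{3}$$
If $u'\ge s$, the left side equals $V(u)^2-V(u')^2$, and $V(u)\ge V(u')>0$. This gives (3). If $u'<s$, put $r=e^{-(u-u')/2}$. Since $\psi\le c$ and $\log r\le r-1$, the left side is at least
$$e^{-u'}(r^2-1-2\log r)\ge e^{-u'}(r-1)^2=(e^{-u/2}-e^{-u'/2})^2.$$
Taking the maximum with $\sqrt c$ does not increase distances, so (3) follows.

Write $V_k=V(yf^{(k)}(x))$ and $L_k=L(f^{(k)})$, and let $\|\cdot\|_2$ be the $L^2(P)$ norm. We have $V_0=\sqrt c$, $L_0=1$ and $H_k(f^{(k-1)})=L_{k-1}$. By (2) and (3),
$$\|V_k-V_{k-1}\|_2^2\le H_k(f^{(k)})-L_k\le L_{k-1}-L_k.$$
The triangle and Cauchy–Schwarz inequalities give $\|V_K-\sqrt c\|_2\le\sqrt{K(1-L_K)}$. Since $e^{-u/2}=\sqrt{\psi(u)}+V(u)-\sqrt c$,
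$$\big(Pe^{-yf^{(K)}}\big)^{1/2}\le\sqrt{L_K}+\sqrt{K(1-L_K)}\le\sqrt{K+1}.\qquad\square$$

**Notation for the disk model.** Put
$$z=(z_1,z_2)=\frac{y}{\sqrt2}\,(x_1-x_2,\ x_1+x_2).$$
This vector has density $(1+\beta\operatorname{sign}z_1)/\pi$ on the unit disk. A linear score in the signal predictors has margin $w\cdot z$, where $w=(a,b)$ has polar angle $\theta$. Define
$$\omega(u)=e^{-u}\,\mathrm I(u\ge s),\qquad g(w)=P[z\,\omega(w\cdot z)],\qquad g_n(w)=P_n[z\,\omega(w\cdot z)].$$
Then $g=-\nabla L$ for $w\ne0$, and $\omega(u)\le c^2e^{-|u|}$. Put $\Gamma=4\beta/(3\pi)$ if $s<0$, and $\Gamma=2\beta/(3\pi)$ if $s=0$.

**Lemma 5.** *Under Condition 2, $\kappa>0$, and $g_1(a,0)>0=g_2(a,0)$ for all $a\ge0$. As $a\to\infty$ and $b\to0$,*
$$g_1(a,b)=\frac{\kappa}{a^2}(1+o(1)),\qquad g_2(a,b)=-\frac{\Gamma b}{a}(1+o(1)).$$

**Proof:** Symmetry gives $g_2(a,0)=0$. Also
$$g_1(a,0)=\frac4\pi\int_0^1t\sqrt{1-t^2}\,\big\{(1-v)e^{-at}-ve^{at}\,\mathrm I(at\le|s|)\big\}\,dt.$$
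By Condition 2 the expression in braces is nonnegative, and it is positive for small $t$. Substituting $u=az_1$ and using dominated convergence,
$$a^2g_1(a,b)\to\frac4\pi\int_0^\infty u\big\{(1-v)e^{-u}-ve^u\,\mathrm I(u\le|s|)\big\}\,du=\kappa.$$
This is positive for the same reason.

For $g_2$, integrate first over $z_1$, using $\omega=-\psi'$ almost everywhere. With $r(t)=\sqrt{1-t^2}$,
$$\pi a\,g_2(a,b)=\int_{-1}^1t\big\{2\beta\psi(bt)-(1+\beta)\psi(ar(t)+bt)+(1-\beta)\psi(-ar(t)+bt)\big\}\,dt.$$
The first term contributes $-\pi\Gamma b(1+o(1))$. The other two integrate to zero at $b=0$. For $|b|\le1$ their integrals are Lipschitz in $b$ with constant $C\int_{-1}^1e^{-ar(t)}dt=o(1)$. $\square$

**Proof of Theorem 2:** We have $L(f)-vc=P\phi(y^\circ f)$, where
$$\phi(u)=(1-v)\psi(u)+v\psi(-u)-vc.$$
For $u\ge|s|$, $\phi(u)=(1-v)e^{-u}$. For $u\le s$, $\phi(u)\ge\beta c$. For $|u|\le|s|$, Condition 1 gives $\phi(u)\ge2\sqrt{v(1-v)}-vc>0$. Therefore
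$$L(f)-vc\ge c_0\,P(y^\circ f\le1).\tag{4}$$
The scores $t(x_1-x_2)$ have loss tending to $vc$ as $t\to\infty$, so the infimum is $vc$.

(i) Let $f=f^{(K)}$. Theorem 1 gives $vPe^{|f|}\le K+1$. With probability at least $1/2$, the conditional mean of $e^{|f|}$ given $x_3,\dots,x_{20}$ is thus at most $2(K+1)/v$. Fix such values of these predictors.

The square $[-1/2,1/2]^2$ lies in the disk. Hence there is $x_2^0$ such that $F(x_1)=f(x_1,x_2^0)$ satisfies
$$\int_{-1/2}^{1/2}e^{|F|}\le2\pi(K+1)/v.$$
It follows that $|F|\le R:=\log(4\pi(K+1)/v)$ on a subset of $[-1/2,1/2]$ of measure at least $1/2$. Cover $[-R,R]$ by at most $2R+1$ disjoint unit intervals. Let $I_j\subset[-1/2,1/2]$ be their preimages under $F$, with measures $\mu_j$. Then $\sum_j\mu_j\ge1/2$.

The values of $x_2$ that leave at least $\mu_j/4$ of $I_j$ on each side form a set of measure at least $\mu_j/2$. For each such $x_2$, additivity shows that $f(\cdot,x_2)$ varies by at most one on $I_j$. So either $f\le1$ throughout $I_j$, or $f\ge-1$ throughout $I_j$. Accordingly, $y^\circ f\le1$ on the part of $I_j$ to the right of $x_2$, or on the part to its left.

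The set $\{y^\circ f\le1\}$ therefore has area at least
$$\sum_j\frac{\mu_j^2}{8}\ge\frac1{32(2R+1)}.$$
Thus $P(y^\circ f\le1)\ge1/\{64\pi(2R+1)\}$, and (4) proves (i).

(ii) Each surrogate is strictly convex and coercive. The distribution is invariant under separate sign changes of $z_2,yx_3,\dots,yx_{20}$. By induction the iterates have margins $t_kz_1$. With $q(t)=-P[z_1e^{-tz_1}]$, the first-order condition is
$$q(t_{k+1})=q(t_k)+g_1(t_k,0),\qquad t_0=0.\tag{5}$$
The function $q$ is increasing, and $g_1(\cdot,0)$ is positive and continuous on $(0,\infty)$. Hence $t_k\uparrow\infty$.

The support of $z_1$ is $[-1,1]$, so $\log q(t)\sim t$. The increments in (5) are at most $c$, which gives $t_K\le(1+o(1))\log K$. By Lemma 5 the first $K$ increments are then at least $c_0/(\log K)^2$ for large $K$. This gives the reverse inequality, so $t_K\sim\log K$. Both assertions now follow from Lemma 5 and
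$$L(f^{(K)})-vc=\int_{t_K}^\infty g_1(a,0)\,da\sim\kappa/t_K.\tag{6}$$

(iii) Since $s<0$, the modified surrogates are strictly convex and coercive. As before, the margins are $t_kz_1$. Now $t_{k+1}$ is the zero of the decreasing function
$$t\mapsto G(t,t_k):=P[z_1e^{-tz_1}\mathrm I(t_kz_1\ge s)].$$
We have $G(t,t)=g_1(t,0)>0$, and $G$ is continuous, so $t_k\uparrow\infty$. For fixed $r\ge1$, as $t\to\infty$,
$$t^2G(rt,t)\to\frac4\pi\Big\{\frac{1-v}{r^2}-v\int_0^{|s|}ue^{ru}\,du\Big\}.$$
The limit equals $\kappa$ at $r=1$, so it is positive for some $r>1$. Thus $t_{k+1}\ge rt_k$ for large $k$, and (6) completes the proof. $\square$

The sample results use the following standard maximal inequality. See [6, Section 3] or [11, Theorems 2.6.7 and 2.14.1].

**Lemma 6.** *If a suitably measurable VC-subgraph class $\mathcal F$ has envelope $F$, then*
$$E\sup_{m\in\mathcal F}|(P_n-P)m|^2\le C\,PF^2/n,$$
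*where $C$ depends only on the VC index.*

We apply it to jointly Borel classes $\{m_w\}$ indexed by Borel sets of $w\in\mathbb R^2$. In every application, for fixed $(z,t)$, the condition $t<m_w(z)$ is a Boolean combination of at most two linear inequalities in $w$. Any $N$ such conditions produce $O(N^2)$ patterns, so the VC indices are uniformly bounded.

**Proof of Proposition 1:** Put $d(w)=|\theta|+1/(1+\|w\|)$, with $\theta=0$ at $w=0$, and
$$m_w(z)=\psi(w\cdot z)-c\,\mathrm I(z_1<0).$$
For $w\ne0$, the clean margin is negative with probability $|\theta|/\pi$. It lies in $[-1,1]$ with probability at least $c_0/(1+\|w\|)$. By (4), $Pm_w\ge c_1d(w)$ for a constant $c_1>0$.

The class $\{m_w:d(w)\le\delta\}$ has envelope $Ce^{-|z_1|/(4\delta)}$. This is clear when $|z_1|\le4\delta$. Otherwise $\delta<1/4$ and
$$\operatorname{sign}(z_1)\,w\cdot z\ge\|w\||z_1|/2\ge|z_1|/(4\delta),$$
and we use $|\psi(u)-c\,\mathrm I(u<0)|\le c^2e^{-|u|}$.

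The envelope has second moment at most $C\delta$. By Lemma 6,
$$\Pr\Big(\sup_{d(w)\le\delta}|(P_n-P)m_w|>c_1\delta/4\Big)\le\frac{C}{n\delta}.$$
Sum this over $\delta=2^jA/n$, $j\ge1$. Letting $w=(t,0)$ with $t\to\infty$ also shows that $\inf L_n\le cP_n(z_1<0)$ almost surely. So, with probability at least $1-C/A$,
$$L_n(w)-\inf L_n\ge P_nm_w\ge c_1d(w)/2\qquad\text{whenever }d(w)\ge A/n.\tag{7}$$
This proves (i).

For (ii), the uniform law of large numbers for half-planes gives $P_ne^{-w\cdot z}\ge c_0e^{\|w\|/2}$ for all $w$, with probability tending to one. By Theorem 1, the $K$-th iterate then has $\|w\|\le2\log(K+1)+C$. Hence $d(w)\ge c_0/\log K$, and we apply (7) with $A=c_0n/\log K\to\infty$. $\square$

**Proof of Theorem 3:** Write $w_k=(a_k,b_k)$ for the iterates. Both algorithms satisfy
$$q_n(w_{k+1})=q_n(w_k)+g_n(w_k),\tag{8}$$
where
$$q_n(w)=\begin{cases}-P_n[ze^{-w\cdot z}]&\text{(exact)},\\ \nu^{-1}P_n[zz^\intercal]\,w&\text{(one-step)}.\end{cases}$$
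In the exact case, (8) is the first-order condition for (1). The minimizer exists and is unique when the origin is interior to the convex hull of the sampled $z$'s, an event of probability tending to one. In the one-step case, (8) is the least squares update for the residuals $y\,\omega(w_k\cdot z)$.

In both cases $q_n$ is the gradient of a convex function. Let $Q(w)$ be its Jacobian. Integrating along a segment shows that, if $Q\succeq C_0^{-1}I$ within distance $1/2$ of $w$, then
$$\min(\|w'-w\|,1/2)\le C_0\|q_n(w')-q_n(w)\|\qquad\text{for all }w'.\tag{9}$$
Put $\rho=\sqrt{T/n}$, so that $\rho\to0$ and $n^{-1/2}=o(\rho)$. Let
$$\mathcal S=\{1\le a\le2T+1,\ |b|\le1\}.$$

*Step 1: uniform estimates.* On the block $2^j\le a\le2^{j+1}$, $|b|\le1$, the functions $z_1\omega(w\cdot z)$ and $z_2\omega(w\cdot z)$ have envelopes $C|z_1|e^{-2^j|z_1|}$ and $Ce^{-2^j|z_1|}$. Their second moments are $O(2^{-3j})$ and $O(2^{-j})$. Apply Lemma 6 and sum over the blocks that meet $\mathcal S$. Since $\sum_j2^j/n=O(\rho^2)$,
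$$\sup_{\mathcal S}\big\{a^2|g_{n1}-g_1|+a|g_{n2}-g_2|\big\}=O_p(\rho).\tag{10}$$

Next, for every deterministic $\delta_n\to0$,
$$\sup_{|a/T-1|\le\delta_n,\ |b|\le\delta_n}\big|g_{n2}(w)-g_2(w)-g_{n2}(T,0)\big|=o_p(\rho/T).\tag{11}$$
Indeed, the functions $z_2\{\omega(w\cdot z)-\omega(Tz_1)\}$ have envelope $F_n(Tz_1)$, where
$$F_n(u)=\sup\{|\omega(u')-\omega(u)|:|u'-u|\le\delta_n(1+|u|)\}.$$
Dominated convergence gives $\int F_n^2\to0$. The envelope thus has second moment $o(1/T)$, and Lemma 6 gives (11).

We also claim that there are a constant $C_0$ and variables $\epsilon_n=o_p(1)$ such that, with probability tending to one, throughout $\mathcal S$,
$$Q\succeq C_0^{-1}I,\qquad Q_{22}\le C_0Q_{11},\qquad |Q_{12}|\le(C_0|b|+\epsilon_na\rho)\,Q_{11}.\tag{12}$$
In the one-step case this follows from $P_n[zz^\intercal]=I/4+O_p(n^{-1/2})$.

In the exact case $Q=P_n[zz^\intercal e^{-w\cdot z}]$. Splitting the sample at $z_1=-1/2$ gives
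$$Q\succeq e^{a/2-1}P_n[zz^\intercal\mathrm I(z_1\le-1/2)]\succeq c_0e^{a/2}I,\qquad Q_{22}\le e^{a/2+1}+4Q_{11}.$$
These imply the first two bounds in (12). They also give $|Q_{12}|\le\sqrt{C_0}\,Q_{11}$. This proves the third bound for $a>\sqrt n$, because then $a\rho>\sqrt T\to\infty$.

For $a\le\sqrt n$, put $\tilde Q=a^{3/2}e^{-a}Q$. The density of $z_1$ near $-1$ has order $\sqrt{1+z_1}$, so $Pe^{-a(1+z_1)}\asymp a^{-3/2}$, and likewise $E\tilde Q_{11}\ge c_0$. Symmetry in $z_2$ gives $|E\tilde Q_{12}|\le C|b|$. On the $j$-th block, the entries of $zz^\intercal e^{-a-w\cdot z}$ have envelope $Ce^{-2^j(1+z_1)}$. Lemma 6 then gives $E\sup\|\tilde Q-E\tilde Q\|^2\le C2^{3j/2}/n$ on that block. Summing with weights $2^{-7j/4}$,
$$\sup_{\mathcal S}a^{-7/8}\|\tilde Q-E\tilde Q\|=O_p(n^{-1/2}).$$
For $a\le\sqrt n$ the error $\|\tilde Q-E\tilde Q\|$ is therefore uniformly $o_p(1)$ and uniformly $o_p(a\rho)$. This proves (12).

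*Step 2: the first iterations.* The population version of (8) has iterates $(t_k,0)$ with $t_1>0$ and $t_k\uparrow\infty$. In the exact case this is (5). In the one-step case $t_{k+1}=t_k+4\nu g_1(t_k,0)$, and the same argument applies.

By Lemma 6, $g_n$ and $q_n$ are within $O_p(n^{-1/2})$ of their means, uniformly on compact sets. The function $g$ is locally Lipschitz away from the origin, since $z$ has a bounded density. On each compact set, $Q$ is uniformly positive definite with probability tending to one. Starting from $w_0=0$, induction with (8) and (9) gives
$$w_k=(t_k,0)+O_p(n^{-1/2})\qquad\text{for each fixed }k.\tag{13}$$

*Step 3: one step inside a narrow strip.* Fix $\varepsilon_0>0$. By (10), there is a constant $D\ge1$ such that, with $B=D\rho$, the event
$$\sup_{\mathcal S}a|g_{n2}-g_2|\le\Gamma B/4$$
has probability at least $1-\varepsilon_0$. From now on we work on this event, intersected with events of probability tending to one.

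For a large constant $a_*\ge2$, let
$$\mathcal R=\{a_*\le a\le2T,\ |b|\le B\}.$$
By Lemma 5 and (10), for large $n$ we have on $\mathcal R$
$$\kappa/2\le a^2g_{n1}\le2\kappa,\qquad |b+a\,g_{n2}/\Gamma|\le B/2.\tag{14}$$

Suppose $w_k\in\mathcal R$. Then $\|g_n(w_k)\|\le C/a_*$, so (9) gives $\|w_{k+1}-w_k\|<1/2$ if $a_*$ is large. The segment between these iterates lies in $\mathcal S$. If $\bar Q$ is the average of $Q$ along it, then $\bar Q(w_{k+1}-w_k)=g_n(w_k)$. Define
$$\alpha_k=\frac{\bar Q_{12}}{\bar Q_{11}},\qquad \eta_k=\frac{\Gamma\bar Q_{11}}{a_k\det\bar Q},\qquad r_k=b_k+\frac{a_k}{\Gamma}\big\{g_{n2}(w_k)-\alpha_kg_{n1}(w_k)\big\}.$$
By (12), $0<\eta_k\le\Gamma C_0/a_*\le1$. Solving the linear system and using (12) and (14), we obtain
$$b_{k+1}=(1-\eta_k)b_k+\eta_kr_k,\qquad |a_{k+1}-a_k|\le C\eta_k(a_k^{-1}+B).\tag{15}$$

The last bound in (12) gives
$$a_k|\alpha_k|\,g_{n1}(w_k)\le C\,\frac{B+|b_{k+1}-b_k|}{a_k}+C\epsilon_n\rho.$$
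Insert this into (15). For large $a_*$ and $n$ it yields $|b_{k+1}-b_k|\le2B$, and consequently
$$a_k|\alpha_k|\,g_{n1}(w_k)\le CB/a_k+C\epsilon_n\rho\le\Gamma B/2.\tag{16}$$
By (14) and (16), $|r_k|\le B$. Hence $|b_{k+1}|\le B$.

*Step 4: growth of $a_k$.* In the one-step case, uniformly on $\mathcal S$,
$$q_{n1}(w)=(1+o_p(1))\,a/(4\nu).\tag{17}$$
In the exact case, for each fixed $\delta\in(0,1)$ there is $c_\delta>0$ such that, with probability tending to one, throughout $\mathcal S$,
$$c_\delta e^{(1-\delta)a}-e\le q_{n1}(w)\le e^{a+1}.\tag{18}$$
The lower bound comes from the observations with $z_1\le-1+\delta$.

Using (13), choose a fixed $k_0$ so large that, with probability tending to one, $w_{k_0}\in\mathcal R$ and $q_{n1}(w_{k_0})$ exceeds both $e^{a_*+1}$ and $a_*/(2\nu)$. As long as the iterates remain in $\mathcal R$, (8) and (14) show that $q_{n1}(w_k)$ increases. By (17) or (18), the next iterate has $a\ge a_*$. By Step 3, the iterates can leave $\mathcal R$ only through $a>2T$.

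In the exact case, $q_n(w_1)=0$ and $\|g_n\|\le c$, so $q_{n1}(w_k)\le cK$ for $1\le k\le K$. By (18), $a_k\le(T+O(1))/(1-\delta)$ up to and including any first exit by time $K$. Taking $\delta<1/2$ rules out such an exit. Then (14) and (18) give $e^{a_K+1}\ge(K-k_0)\kappa/(8T^2)$, so $a_K\ge T-O(\log T)$.

In the one-step case, put $\xi_k=4\nu q_{n1}(w_k)$. It increases by $4\nu g_{n1}(w_k)$ at each step. Fix $\delta>0$. Lemma 5, (10) and (17) give
$$|\xi_{k+1}^3-\xi_k^3-12\nu\kappa|\le\delta$$
whenever $w_k\in\mathcal R$ and $a_k$ exceeds a constant depending on $\delta$. By (14) and the monotonicity of $\xi_k$, only $O(1)$ steps start below that constant. Thus $|\xi_k^3-12\nu\kappa k|\le\delta k+O(1)$ up to and including any first exit. For small $\delta$ this again rules out an exit by time $K$.

In both cases, $w_k\in\mathcal R$ for $k_0\le k\le K$, and
$$\max_{k_0\le k\le K}a_k=(1+o_p(1))T,\qquad a_K=(1+o_p(1))T.\tag{19}$$

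*Step 5: the limit.* Let $K'$ be the last $k\le K$ with $a_k\le a_K-1$. By (13) and (19), it exists and is at least $k_0$. Steps have length below $1/2$, so $a_k=(1+o_p(1))T$ uniformly for $K'\le k\le K$.

Put $b^*=Tg_{n2}(T,0)/\Gamma$, which is $O_p(\rho)$ by (10). Lemma 5, (11) and (16) give
$$\max_{K'\le k<K}|r_k-b^*|=o_p(\rho).$$
The second part of (15) gives
$$1\le a_K-a_{K'}\le C(T^{-1}+B)\sum_{k=K'}^{K-1}\eta_k.$$
Hence this sum tends to infinity. The first part of (15) now yields
$$|b_K-b^*|\le\exp\Big(-\sum_{k=K'}^{K-1}\eta_k\Big)|b_{K'}-b^*|+o_p(\rho)=o_p(\rho).$$
Since $\varepsilon_0$ was arbitrary and $\theta(f^{(K)})=\arctan(b_K/a_K)$,
$$\sqrt{nT}\,\theta(f^{(K)})=\Gamma^{-1}\sqrt{nT}\,P_n[z_2\omega(Tz_1)]+o_p(1).$$

The variable $z_2\omega(Tz_1)$ is centered and bounded by $c$, and
$$T\,P[z_2^2\omega(Tz_1)^2]\to\frac2{3\pi}\int(1+\beta\operatorname{sign}u)\,\omega(u)^2\,du=\frac{2(\beta+vc^2)}{3\pi}.$$
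Lindeberg's condition holds because $n/T\to\infty$. Dividing the last limit by $\Gamma^2$ gives $\sigma^2$. $\square$

**Proof of Theorem 4:** Let $r$ be a large integer, and put
$$d=\lceil\varepsilon2^{r-1}\rceil,\qquad m=r+d,\qquad D=2^d.$$

*The points.* Let $\mathcal I$ consist of an index $0$ and indices $(j,+),(j,-)$ for $0\le j<m$. Put $\lambda_0=1$, $\lambda_{j,\pm}=2^j$ and $\Lambda=\sum_{i\in\mathcal I}\lambda_i=2^{m+1}-1$. With one further index $\star$, consider the hyperplane
$$\mathcal H=\Big\{u:\ u_\star=\sum_{i\in\mathcal I}\lambda_iu_i\Big\},$$
which has dimension $2m+1$.

This hyperplane is spanned by sign vectors. Those with $u_{j,+}=-u_{j,-}$ for all $j$ and $u_0=u_\star$ span a subspace of $\mathcal H$ of dimension $m+1$. For each $j$, take also the vector with $u_0=-1$, $u_\star=1$ and
$$u_{l,\pm}=-1\ \ (l<j),\qquad u_{j,\pm}=1,\qquad u_{l,\pm}=\pm1\ \ (l>j).$$
It lies in $\mathcal H$, because $2^{j+1}-2(2^j-1)-1=1$. The sums $u_{l,+}+u_{l,-}$ of these $m$ vectors form a nonsingular triangular matrix. The vectors are therefore independent modulo the first subspace.

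Choose a basis $e^0,\dots,e^{2m}$ of $\mathcal H$ consisting of sign vectors. Give point $i\in\mathcal I\cup\{\star\}$ the label $e_i^0$ and the predictors $e_i^0e_i^j$, $1\le j\le2m$. The margin vectors of affine scores are then exactly $\mathcal H$. In particular, the points are separable, as we may take $u_i=1$ for all $i\in\mathcal I$.

*The sample.* Use $N_i=\max(1,\lambda_i/D)$ copies of each point $i\in\mathcal I$, and $N_\star=\lceil c^2\rceil$ copies of point $\star$. Add one copy of $\star$ with its label flipped. Then $n=2^{r+1}+2d+N_\star>2m$.

Call $i\in\mathcal I$ heavy if $\lambda_i\ge D$. Heavy points account for $2^{r+1}-2$ observations, a proportion tending to $2/(2+\varepsilon)>1-\varepsilon$. Also $d/n\to\varepsilon/(4+2\varepsilon)\in(\varepsilon/6,\varepsilon)$. So, for large $r$,
$$n\big(2^{2^{\varepsilon n/6}}+1\big)<2^D,\qquad e^{10D}\le2^{2^{\varepsilon n}}.\tag{20}$$

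Writing $U=u_\star$, we have
$$nL_n=\sum_{i\in\mathcal I}N_i\psi(u_i)+N_\star\psi(U)+\psi(-U).$$
The last two terms sum to at least $c$. Indeed, $\psi(-U)=c$ if $U\ge|s|$, and otherwise $N_\star\psi(U)\ge N_\star/c\ge c$. Letting all $u_i\to\infty$ shows that $\inf L_n=c/n$.

*Part (i).* Theorem 1, applied to the flipped observation, gives $e^U\le n(K+1)$. By (20),
$$U<D\log2\qquad\text{for }K\le2^{2^{\varepsilon n/6}}.\tag{21}$$
Some $i\in\mathcal I$ then has $u_i\le U/\Lambda\le\log2$. It contributes at least $1/2$ to $nL_n$, which proves (i).

*Parts (ii) and (iii).* Put $\delta_i=\log(DN_i/\lambda_i)\ge0$, which vanishes for heavy points, and $\Delta=\sum_i\lambda_i\delta_i$. For each $1\le j\le d$, two or three points have $\lambda_i=D2^{-j}$. Hence
$$D\log2\le\Delta\le3D\log2\sum_{j\ge1}j2^{-j}\le5D.\tag{22}$$

Let $U_k$ be the value of $U$ at the $k$-th exact iterate. Put $W_k=e^{U_k}$ for $k\ge1$, and $W_0=0$. We prove (iii) by induction. No observation is truncated at $f^{(0)}=0$. If $k=1$, or if (iii) holds at $k-1$, then up to a constant
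$$nH_k=\sum_{i\in\mathcal I}N_ie^{-u_i}+N_\star e^{-U}+e^U-W_{k-1}U.$$
This is strictly convex in $(u_i)_{i\in\mathcal I}$. On a sublevel set, $U$ is bounded and each $u_i$ is bounded below. Since all $\lambda_i$ are positive, the sublevel set is bounded. The unique minimizer satisfies
$$N_ie^{-u_i}=\lambda_i\big(W_k-W_{k-1}-N_\star/W_k\big),\qquad i\in\mathcal I.\tag{23}$$

The bracket must be positive. Thus $W_k>W_{k-1}$ and $W_k^2>W_{k-1}^2+c^2$, which gives
$$U_k>\log c+\tfrac12\log k.\tag{24}$$
The flipped observation therefore has margin below $s$, and the clean copies of $\star$ have positive margin.

By (23), $u_i-\delta_i$ does not depend on $i$. Multiplying by $\lambda_i$ and summing gives
$$u_i=\delta_i+\frac{U_k-\Delta}{\Lambda}.\tag{25}$$
By (22) and (24), this is at least $-5\cdot2^{-r}$, which exceeds $s$ for large $r$. The induction is complete, and (iii) is proved.

For $1\le K\le2^{2^{\varepsilon n/6}}$, (21) and (22) give $U_K<\Delta$. By (25), every heavy point is misclassified. For $K\ge2^{2^{\varepsilon n}}$, (20), (22) and (24) give $U_K>\Delta$, so every clean margin is positive. Finally, (24) and (25) show that all clean margins tend to infinity. Hence $L_n(f^{(K)})\to c/n$, which proves (ii). $\square$
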